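# Recovering from Selection Bias in the Presence of Feedback

Claude

*Autonomous unpublished manuscript*

## Appendix 1 (background)

We work with structural causal models (Pearl 2000, Ch. 7) whose graphs may contain cycles. For acyclic graphs, Theorem 1 of Bareinboim, Tian, and Pearl (2014) says that $P(y|x)$ can be recovered from a selected sample exactly when $X$ d-separates $Y$ from the selection indicator $S$. Under feedback this statement is false. We replace it with a necessary and sufficient condition for **every directed graph and every mixture of finite-valued and real-valued variables**. The condition covers two standard notions of a feedback model and can be tested in linear time.

Let $G_s$ be a finite directed graph on $V\cup\{S\}$ without self-loops, where $S$ is binary and has no children. Each node is declared either *finite*, with a finite domain of at least two values, or *real*, with domain $\mathbb R$. A model gives each node an equation $v=f_v(Pa_v,U_v)$. The functions are Borel, and the $U_v$ are independent with values in standard Borel spaces.

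Latent confounders are included as nodes. The sets $X$ and $Y$ are disjoint, and the measured set $M$ satisfies $X\cup Y\subseteq M\subseteq V$. Every node is its own ancestor and descendant.

**Definition 1.** *A model is* solvable *if its equations have exactly one solution for every value of $U$ (Pearl and Dechter 1996). It is* simple *if this also holds for every subset of the equations, whatever values the other variables are given (Halpern 2000; Bongers et al. 2021).*

On an acyclic graph every model belongs to both classes.

**Definition 2 (s-recoverability).** *Consider the models of one class with $P(S=1|X)>0$ almost surely. $P(y|x)$ is s-recoverable in that class if, for every choice of finite domains, any two such models with the same law of $M$ given $S=1$ have the same law of $Y$ given $X=x$, for almost all $x$.*

Later completeness results on selection bias concern acyclic graphs (Correa, Tian, and Bareinboim 2019; Chen and Mooij 2026). For cyclic graphs, the closest work is that of Forré and Mooij (2019), who give sufficient conditions for recovery using σ-separation. That criterion (Forré and Mooij 2017) goes back to the collapsed graph of Spirtes (1995). He showed that d-separation fails under nonlinear feedback and conjectured that his replacement is complete.

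For finite variables, d-separation is sound in simple models (Pearl and Dechter 1996; Forré and Mooij 2017) but not in solvable ones (Neal 2000). The p-separation of Ferradini, Gitton, and Vilasini (2025) is sound and complete for a larger finite class, in which solutions need not exist or be unique.

Our criterion modifies the edge-deletion form of d-separation (Darwiche 2009, Ch. 4). A node is *cyclic* if it lies on a directed cycle. A path or cycle is *real* if all its nodes are real. Let $D$ be the set of nodes reachable from a real directed cycle by a real directed path, possibly of length zero. Let $\Phi$ be the set of ancestors of cyclic nodes.

**Definition 3 (f-separation).** *For disjoint sets $X,Y,Z$, define the* relevant set *$A$ and the* leaky *edges as follows.*

1. *For simple models, $A=An(X\cup Y\cup Z)$. An edge is leaky if it lies on a real directed cycle.*
2. *For solvable models, $A$ is the smallest superset of $X\cup Y\cup Z$ that contains the parents of its members and the cyclic descendants of its cyclic members. An edge $v\to w$ is leaky if $v\in D$ and $w\in\Phi$.*

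*The* reduced graph *is the subgraph induced on $A$, with all non-leaky edges out of $X$ removed. $X$* f-separates *$Y$ from $Z$ if no path of the reduced graph, ignoring directions, joins $Y$ to $Z$.*

Theorems 1 and 2 show that, in each class, $P(y|x)$ is s-recoverable exactly when $X$ f-separates $Y$ from $S$.

For example, take the cycle $X_1\to Y\to X_2\to W\to X_1$ with $W\to S$ and $X=\{X_1,X_2\}$. If all four variables are real, recovery is impossible although d-separation holds. If any one of them is finite, recovery is possible although σ-separation fails.

The two classes also differ. Take finite variables with $X\rightleftarrows X'$, $C\rightleftarrows C'$, $X\to C$ and $Y\to C\leftarrow W\to S$, after Neal (2000). Then $P(y|x)$ is s-recoverable in simple models but not in solvable ones.

We use two known facts. In any directed graph, $X$ d-separates $Y$ from $Z$ if and only if it separates them in the moral graph of $An(X\cup Y\cup Z)$ (Lauritzen et al. 1990; Spirtes 1995). In an acyclic model, this separation implies $(Y\perp\!\!\!\perp Z|X)$, with or without densities (Lauritzen et al. 1990).

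## Appendix 2 (proofs)

A *block* is a connected component of the graph on $A$ formed by the leaky edges. For a block $K$, let $Pa(K)$ be the set of nodes with a child in $K$, and put $\bar K=(K\cup Pa(K))\setminus X$.

**Lemma 1.** *$X$ f-separates $Y$ from $Z$ if and only if $Y$ and $Z$ are disconnected in the undirected graph on $A\setminus X$ obtained by making each $\bar K$ a clique.*

*Proof.* Each $\bar K$ lies in the component of the reduced graph that contains $K$. So a connection through cliques gives one in the reduced graph. Conversely, a path of the reduced graph can change blocks only along an edge $v\to w$ with $v\notin X$. The node $v$ then belongs to the cliques of both blocks. □

If no edge is leaky, the graph in Lemma 1 is the moral graph of $A$ with $X$ deleted. Hence f-separation is d-separation on acyclic graphs. For simple models with all of $V$ real, the graph comes in the same way from Spirtes's collapsed graph, and f-separation is σ-separation.

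**Lemma 2.** *Fix a model of either class and a value of $U$.*

1. *The equations of $A$ have exactly one solution.*
2. *The blocks can be ordered so that each real node of $Pa(K)$ lies in $K$ or in an earlier block.*
3. *Hold all variables except the real members of a block $K$ at their solution values. Then the equations of $K$ have exactly one solution in those real members.*

*Proof.* For simple models, the blocks are the single finite nodes and the strongly connected components of the real nodes of $A$. Ordering these components topologically, with the finite nodes last, gives part 2. Parts 1 and 3 follow from Definition 1. Now let the model be solvable, with solution $a$.

1. Let $R$ be the set of descendants of cyclic nodes of $A$, and let $a'$ solve the equations of $A$. The set $A\setminus R$ is closed under parents and has no cyclic node, so $a'=a$ there. Extend $a'$ by $a$ outside $A\cup R$. The equations of those nodes hold because their parents lie outside $R$. By the definition of $A$, the set $R\setminus A$ has no cyclic node, so its equations can be solved recursively. This extends $a'$ to a solution of the whole system, and therefore $a'=a$ on $A$.

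2. List first the real nodes outside $D$, in topological order. They are singleton blocks, they contain no cycle, and their real parents lie outside $D$. List next the other blocks contained in $\Phi$. A real parent of such a block is either outside $D$ or joined to it by a leaky edge. The remaining nodes lie outside $\Phi$, so they are non-cyclic singleton blocks. List them last, in topological order.

3. The claim is immediate for singletons. A larger block $K$ lies in $\Phi$ and its real members lie in $D$. Every child in $A\cap\Phi$ of such a member thus belongs to $K$. Substituting a second solution for these members would preserve all equations of $A\cap\Phi$. Solving $A\setminus\Phi$ recursively would then contradict part 1. □

The next proof cuts the cycles at their finite nodes and conditions on consistency. Ferradini, Gitton, and Vilasini (2025) use this device for finite models.

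**Lemma 3.** *If $X$ f-separates $Y$ from $Z$, then $(Y\perp\!\!\!\perp Z|X)$ in every model of the corresponding class.*

*Proof.* We build an acyclic model containing a copy $v'$ of each $v\in A$. Draw the copies of the finite nodes uniformly, independently of each other and of $U$. Then process the blocks in the order of Lemma 2.

For a block $K$, substitute $U_K$, the finite copies and the earlier real copies into its equations. If exactly one assignment to the real members of $K$ satisfies them, give that assignment to their copies and set $E_K=1$. Otherwise set these copies and $E_K$ to zero. When $K$ has no real member, $E_K$ records whether its equation holds.

These maps are universally measurable, because projections of Borel sets are (Kechris 1995, Theorem 21.10). They can therefore be replaced, one after another, by Borel maps equal to them almost surely.

Let $\mathcal E$ be the event that all $E_K=1$. On $\mathcal E$ the copies solve the equations of $A$, so they equal the true values by part 1 of Lemma 2. Conversely, if the finite copies equal the true values, part 3 and induction over the blocks show that $\mathcal E$ occurs. Hence $P(\mathcal E|U)$ is a positive constant. Given $\mathcal E$, the copies therefore have the original law of $A$.

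In the acyclic model, each node and its parents lie in a set consisting of $U_K$, $E_K$ and the copies of $K\cup Pa(K)$, for some $K$. Label $U_K$ and the copies of $\bar K$ with the component of the reduced graph containing $K$. These labels are consistent across blocks. After $X'$ and all $E_K$ are deleted, no moral edge joins different labels. Thus $Y'$ and $Z'$ are independent given $X'$ and the $E_K$. Restricting to $\mathcal E$ proves the claim. □

As in Bareinboim, Tian, and Pearl (2014), our counterexamples trade a change in the population against a change in selection. A *sign* is a variable with values $\pm1$.

**Lemma 4.** *Let $Q$ be a law of $V$. Let $\alpha$ be a sign determined by $Y$, and let $\beta$ be a sign determined by $Pa_S$ with $E_Q\beta=0$. Suppose that $\mathrm{Cov}_Q(\alpha,\beta|X)\neq0$ with positive probability, and that both laws $Q_\pm=(1\pm\beta/2)Q$ are generated by models of the class. Then $P(y|x)$ is not s-recoverable.*

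*Proof.* Add the selection mechanisms $P_\pm(S=1|Pa_S)=(1\mp\beta/2)/2$. Both models have $P_\pm(dv,S=1)=\frac38Q(dv)$. On the other hand,

$$E_+[\alpha|X]-E_-[\alpha|X]=\frac{\mathrm{Cov}_Q(\alpha,\beta|X)}{1-E_Q[\beta|X]^2/4}. \tag{1}$$

This is nonzero with positive probability. □

The following reduction is standard for acyclic graphs (Geiger and Pearl 1990). We check that it does not need acyclicity.

**Lemma 5.** *Suppose $W$ does not d-separate $Y$ from $S$ in a directed graph. Then there is a path $p$ from $Y$ to $S$ with no non-collider in $W$, together with a directed path (a* tail*) from each collider that meets $W$ exactly at its last node. The tails can be chosen pairwise disjoint, each meeting $p$ only at its first node.*

*Proof.* Choose an open path and tails whose lengths have the smallest sum.

Suppose the tail of $c$ meets $p$ again, first at $n$. Replace the part of $p$ between $c$ and $n$ by that part of the tail. If $n$ is now a collider, give it the rest of the tail. If it is now a non-collider, it was one before. The new path is open and the sum is smaller, a contradiction.

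Suppose the tails of $c$ and $c'$ meet. Let $n$ be the first node of one that lies on the other. Replace the part of $p$ between $c$ and $c'$ by the two tail segments ending at $n$, and give $n$ the rest of one tail. Again the path is open and the sum is smaller. □

Spirtes's (1995) example obtains dependence from the Jacobian of a two-node loop. The next lemma obtains it in any strongly connected graph, whichever nonempty set of nodes is observed.

**Lemma 6.** *Let $K$ be strongly connected with at least two nodes, and let $\emptyset\ne O\subseteq K$. Take $r\in\{1,2\}$ and nodes $z_1,\dots,z_r\in K$, not necessarily distinct. For $\sigma\in\{\pm1\}^r$ put*

$$B_\sigma(z,w)=\frac{\mathbf 1[w\to z]}{2|K|}\;2^{-\#\{i\,:\,z_i=z,\ \sigma_i=-1\}}. \tag{2}$$

*Let $L=B_\sigma L+\varepsilon$, where the $\varepsilon_z$ are independent centered Gaussians with variance $1$ on $O$ and $\eta^2$ elsewhere. Let $\psi(\sigma)$ be the density of $L_O$ at zero. For small $\eta>0$, $\psi$ is nonconstant if $r=1$, and is a nonsingular $2\times2$ matrix if $r=2$.*

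*Proof.* The rows of $B=B_\sigma$ sum to at most $1/2$. First take $\eta=0$ and write $N=K\setminus O$. Then $L_O=[(I-B)^{-1}]_{OO}\,\varepsilon_O$. By Jacobi's identity for complementary minors this matrix is invertible, and

$$\psi(\sigma)=(2\pi)^{-|O|/2}\,\frac{\det(I-B)}{\det(I-B_{NN})}. \tag{3}$$

Apply $\log\det(I-B)=-\sum_{k\ge1}\mathrm{tr}(B^k)/k$ to both determinants. This gives

$$\log\psi(\sigma)=\text{const}-\sum_\omega\frac{(2|K|)^{-|\omega|}}{|\omega|}\prod_{i:\,\sigma_i=-1}2^{-m_i(\omega)}. \tag{4}$$

Here $\omega$ ranges over the closed directed walks, with a marked start, that meet $O$. Its length is $|\omega|$, and $m_i(\omega)$ counts its steps into $z_i$.

Take the difference between $\sigma_i=1$ and $\sigma_i=-1$ in each of the $r$ arguments. The constant vanishes, and the product in eq. (4) becomes $\prod_{i=1}^r(1-2^{-m_i(\omega)})\geq0$. By strong connectivity, some closed walk meets $O$ and all the $z_i$, so the difference is strictly negative. This is the claim for $\eta=0$. It persists for small $\eta>0$ because the covariance of $L_O$ is continuous in $\eta$ and nonsingular at $\eta=0$. □

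**Theorem 1.** *In simple models, $P(y|x)$ is s-recoverable if and only if $X$ f-separates $Y$ from $S$. In that case $P(y|x)=P(y|x,S=1)$.*

*Otherwise, for any prescribed finite domains, there are two simple models with almost everywhere positive densities that agree on $P(S=1)$ and on the law of all of $V$ given $S=1$, but disagree on the law of $Y$ given $X$.*

*Proof.* (if) Apply Lemma 3 with $Z=\{S\}$.

(only if) For each block $K$ that has at least two nodes and meets $X$, add to the graph a childless node $J_K$ with parent set $Pa(K)$. Note that $K\subseteq Pa(K)$. Let $W$ consist of $X$ and these new nodes.

The ancestors of $W\cup Y\cup\{S\}$ are $A$ and the new nodes. Consider their moral graph with $W$ deleted. If $K$ is a singleton or meets $X$, then $\bar K$ is a clique in it. Otherwise $K$ is connected, avoids $X$, and is adjacent to all its parents. In both cases $\bar K$ lies in one component. By Lemma 1, $W$ does not d-separate $Y$ from $S$.

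Let $H$ be the tree formed by the path $p$ and the tails of Lemma 5. Let $n\in Y$ be the first node of $p$, and let $q\to S$ be its last edge. Each $J_K$ in $H$ has one or two parents in $H$.

**The model.** Give each $v\in V$ a sign $\sigma_v$. If $v$ has parents in $H$, its sign is the product of their signs, flipped independently with probability $1/3$. All other signs are fair coins.

A finite node takes a designated value when its sign is positive and is uniform on its other values otherwise. A real node takes the value $\sigma_ve^{L_v}$. Its children can thus read both $\sigma_v$ and $L_v$, where an input of $0$ is read as $1$.

For each $J_K$ in $H$, with parents $w_1,\dots,w_r$ in $H$, choose a child $z_i\in K$ of each $w_i$. Let $L_K$ obey the equations of Lemma 6, with $O=K\cap X$ and $\sigma_i=\sigma_{w_i}$. Write $\psi_K$ for the resulting function. All other $L_v$ are independent standard Gaussians.

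Each equation uses only parents in $G_s$. In any subsystem, the signs are determined recursively because $H$ is a tree. The $L_v$ then solve linear equations whose coefficient rows sum to at most $1/2$. So the model is simple, and its law $Q$ has an almost everywhere positive density.

**Dependence.** Let $x^*$ be the value of $X$ at which all signs are positive and all real coordinates equal $1$. Given $x^*$, the law of the signs is proportional to

$$Q(\sigma)\prod_{v\in X}\mathbf 1[\sigma_v=1]\prod_{J_K\in H}\psi_K(\sigma). \tag{5}$$

Sum out everything except the signs of the non-colliders of $p$ from $n$ to $q$. Up to a constant, what remains is one factor for each consecutive pair $\sigma,\sigma'$ of these signs.

*Case 1.* The two nodes are adjacent on $p$. The factor is $1+\sigma\sigma'/3$.

*Case 2.* The collider between them is some $J_K$. The factor is $\psi_K(\sigma,\sigma')$.

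*Case 3.* The collider between them lies in $V$. Let its tail have $k\ge1$ nodes in $V$, the last being $t$. Eq. (5) weights $\sigma_t$ by $\mathbf 1[\sigma_t=1]$ or by some $\psi_K(\sigma_t)$. Either weight has the form $a+b\sigma_t$ with $a>0$ and $b\neq0$. The factor is $a+3^{-k}b\,\sigma\sigma'$.

In every case the factor is a nonsingular matrix. The joint law of $(\sigma_n,\sigma_q)$ given $x^*$ is proportional to the product of these matrices, or to the identity if $n=q$. Hence $\mathrm{Cov}_Q(\sigma_n,\sigma_q|x^*)\neq0$. By continuity the same holds on a neighborhood of $x^*$, which has positive probability.

**The two populations.** The only descendants in $H$ of a collider are the nodes of its tail. So the ancestors of $q$ in $H$ form a directed chain, and $\sigma_q$ is fair. Multiplying $Q$ by $1\pm\sigma_q/2$ leaves the signs on this chain a positive Markov chain and changes no other mechanism. Both laws are thus generated by simple models with almost everywhere positive densities. Lemma 4 applies with $\alpha=\sigma_n$ and $\beta=\sigma_q$. □

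**Theorem 2.** *In solvable models, $P(y|x)$ is s-recoverable if and only if $X$ f-separates $Y$ from $S$, in the version of Definition 3 for that class.*

*Proof.* (if) Apply Lemma 3.

(only if) Let $v_0\in Y,v_1,\dots,v_k=S$ be a path of the reduced graph. For $i<k$, put an independent fair sign $b_i$ in the noise of $v_i$.

Each node of $V$ will hold a finite list of *registers*. A register is two-valued or, at a real node, possibly real-valued. At a real node the list is coded as one number by a Borel injection. A register is computed from the node's noise, its parents' registers, and earlier registers of the same node. References of the last kind are removed by substitution. Nodes with no register are constant.

We use four devices, of which the first two are drawn from Neal's (2000) example. None changes the equations of existing registers.

**Guess.** Place registers around a directed cycle, each copying its predecessor. The solutions are exactly the constant assignments.

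**Test.** Let $t\in\{0,1\}$ be a register at a node of $\Phi$. Copy it along a directed path to a cyclic node $z$. Place binary registers around a cycle through $z$. Each copies its predecessor, except that the register at $z$ equals $t(1-c)$, where $c$ is its predecessor. There is no solution if $t=1$, and only the zero solution if $t=0$.

**Delivery.** Let $\rho$ be a sign register at $v\in A\setminus\{S\}$. If $v\notin X\cup Y\cup Pa_S$, then $v$ entered $A$ on account of an earlier node $v'\neq S$, in a fixed construction of $A$.

If $v'$ is a child of $v$, copy $\rho$ to it. Otherwise $v$ is a cyclic descendant of the cyclic node $v'$. Guess a sign $g$ on a cycle through $v'$, copy it down to $v$, and test $\mathbf 1[g\neq \rho]$. There is exactly one solution, and in it $v'$ holds $\rho$.

Repeating this step brings $\rho$ to $X\cup Y\cup Pa_S$. Every added register equals $\rho$ or $0$, and the set of nodes holding $\rho$ depends only on $v$.

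**Link.** Let $v\to w$ be an edge of the path with $v\in X$, and let $b,b'$ be the signs of its ends. The edge is leaky, so $v\in D$ and $w\in\Phi$. Guess a real number $g$ on a real cycle and copy it along a real path to $v$. Let $v$ also hold $g'=bg/2+\varepsilon$, and test $\mathbf 1[g\neq b'g'/2+\varepsilon']$ at $w$. Here $\varepsilon$ and $\varepsilon'$ are fresh standard Gaussian noises of $v$ and $w$.

Since $1-bb'/4\ne0$, there is exactly one solution. Given $b,b'$, the pair $(g,g')$ has a continuous density, whose value at the origin is

$$(1-bb'/4)/(2\pi). \tag{6}$$

**Assembly.** For $0<l<k$, consider the path edge between $v_{l-1}$ and $v_l$. If it leaves a node of $X$, call $l$ *observed*.

Otherwise the node it leaves can store its sign without revealing it in $X$, so the node $n_l$ that it enters knows both $b_{l-1}$ and $b_l$. Call $l$ *observed* if a sign delivered from $n_l$ would be held by some node of $X$, counting $n_l$ itself. If not, call $l$ *left* when the delivery ends in $Y$, and *right* when it ends in $Pa_S\setminus Y$.

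Call $0$ left, with $n_0=v_0$. Call $k$ right, with $n_k=v_{k-1}$. This last node is outside $X$ because no edge into $S$ is leaky.

Let $j$ be the smallest right index and $i$ the largest left index below it. Deliver $b_i$ from $n_i$ and $b_{j-1}$ from $n_j$. For each $i<l<j$, install a link if the edge leaves $X$, and otherwise deliver $b_{l-1}b_l$ from $n_l$.

The resulting model is solvable. In it, $Y$ determines $b_i$ and $Pa_S$ determines $b_{j-1}$. Observing $X$ amounts to observing the delivered products and the linked pairs.

Condition on all products being $1$ and all pairs being $(0,0)$. The likelihood of $b_i,\dots,b_{j-1}$ has one factor for each consecutive pair, equal to the identity matrix or to eq. (6). Both are nonsingular, so $b_i$ and $b_{j-1}$ have nonzero conditional covariance. By continuity this holds with positive probability.

Finally, the laws $(1\pm b_{j-1}/2)Q$ are obtained by biasing the noise sign $b_{j-1}$. Lemma 4 applies with $\alpha=b_i$ and $\beta=b_{j-1}$. □

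**Remark.** The counterexamples of Theorem 2 may need large finite domains and need not have positive densities. We claim the stronger form of necessity only for simple models.

**Theorem 3.** *Let $X,Y,Z$ be disjoint sets of nodes of a directed graph. In either class, $(Y\perp\!\!\!\perp Z|X)$ holds in all models if and only if $X$ f-separates $Y$ from $Z$. In particular, σ-separation is complete for simple models with real variables.*

*Proof.* (if) This is Lemma 3.

(only if) Add a selection node $S$ with parent set $Z$. This adds $S$ to the relevant set and does not change the leaky edges. If the independence holds in all models, so does $(Y\perp\!\!\!\perp S|X)$, and $P(y|x)$ is s-recoverable. By Theorem 1 or 2, $Y$ is disconnected from $S$ in the reduced graph. All edges from $Z$ to $S$ are present there, so $Y$ is disconnected from $Z$. □

The last sentence of Theorem 3 is Spirtes's conjecture, stated for simple models. We know of no earlier proof.

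The criterion also carries Theorems 2 and 3 of Bareinboim, Tian, and Pearl (2014) over to feedback. As there, the resulting condition for recovery with external data is sufficient only.

**Theorem 4.** *Suppose the population law of a set $T\supseteq X$ is also known. If $C\subseteq(T\cap M)\setminus(X\cup Y)$ is such that $X\cup C$ f-separates $Y$ from $S$, then*

$$P(y|x)=\int P(y|x,c,S=1)\,P(dc|x) \tag{7}$$

*in every model of the class with $P(S=1|X,C)>0$ almost surely. Such a set exists if and only if $C^*=(T\cap M\cap A)\setminus(X\cup Y)$ is one, where $A$ is the relevant set of $X,Y,\{S\}$.*

*Proof.* Eq. (7) follows from Lemma 3 by conditioning on $C$. Since $C^*\subseteq A$, the relevant set for $X\cup C^*$ is $A$, which is contained in the relevant set for $X\cup C$. Also $C\cap A\subseteq C^*$, and leakiness does not depend on the conditioning set. So the reduced graph for $X\cup C^*$ is a subgraph of the one for $X\cup C$. □

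## Appendix 3 (algorithm)

The following procedure decides s-recoverability in either class.

**Procedure Feedback-Recover($G_s,X,Y$, class)**

1. Compute the strongly connected components of $G_s$ and of its subgraph of real nodes.
2. Mark the leaky edges.
   - (a) For simple models, mark the edges inside a component of the real subgraph.
   - (b) For solvable models, find $D$ by a forward search and $\Phi$ by a backward search, and mark the edges from $D$ to $\Phi$.
3. Start from $A=X\cup Y\cup\{S\}$ and $R=\emptyset$, and apply these rules until nothing changes.
   - (a) Add to $A$ the parents of its members.
   - (b) For solvable models only, add the cyclic members of $A$ to $R$, close $R$ under children, and add the cyclic members of $R$ to $A$.
4. Restrict the graph to $A$ and remove the unmarked edges out of $X$.
5. If $Y$ is connected to $S$, ignoring directions, report failure. Otherwise return $P(y|x,S=1)$.

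Each node enters each set at most once, so the running time is linear in the size of the graph. Whenever the procedure fails, the proof of Theorem 1 or 2 supplies two populations that give the same selected data and different values of the query.
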